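\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{Envy-Free Pricing in Large Markets with Log-Concave,\\
Uniform-Peak Demand: A Short Proof and a Better Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anshelevich, Kar and Sekar gave a $1.877$-approximation for revenue-maximizing envy-free pricing in large unit-demand markets with convex production costs, assuming that the inverse demand functions are log-concave and share one peak value. We give a short proof of this theorem under the same assumptions, and lower the factor to $e^{1/e}\approx 1.445$. The prices come from a single convex program. The analysis is one inequality about log-concave functions, summed over the buyer types.

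In the same markets, for every $k\ge e^{1/e}$, one solution obtains both a $1/k$ fraction of the optimal revenue and a $1-1/k$ fraction of the optimal welfare. For differentiable costs without supply limits, we show that the original ascending-price procedure has these guarantees too.
\end{abstract}

\section{Introduction}
How much must one know about the revenue-maximizing prices in order to compete with them? In envy-free pricing, a seller posts one price for each good and every buyer takes what she likes best at those prices. The optimal prices are hard to describe, because changing one price moves buyers between goods and so changes the cost of serving everyone else.

Anshelevich, Kar and Sekar~\cite{AKS15} identified a natural class of large markets in which a constant fraction of the optimal revenue can nevertheless be obtained. Their main theorem is an approximation with factor $4\sqrt e-2-e\approx1.877$, and its proof rests on item-by-item lower bounds for the optimal prices. In this paper we show that no information about the optimal prices is needed. Their pricing rule competes even with a seller who may charge each type of buyer a separate price, and this stronger statement is easier to prove.

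\subsubsection*{Our Model}
We use the model of~\cite{AKS15}. Each good has a convex production cost and possibly a supply limit. Buyers are infinitesimal and fall into finitely many types. A buyer of type $i$ wants one unit from an arbitrary set $S_i$ of goods and is indifferent among them. The values within type $i$ are described by an inverse demand function $\lambda_i$. Every $\lambda_i$ is log-concave, which is called \emph{monotone hazard rate} (MHR) in~\cite{AKS15}, and all types have the same peak value $\lambda_i(0)=L$. Revenue always means payments minus production costs. These assumptions are in force in all of our results.

\subsection{Our Results}
Our main result (Theorem~\ref{thm:revenue}) is an \emph{$e^{1/e}$-approximation to the optimal revenue}, computed by one convex program. Since $e^{1/e}<1.445$, this contains the main result of~\cite{AKS15}. For any $k\ge e^{1/e}$, the same program gives a \emph{$(k,\frac{k}{k-1})$-bicriteria approximation} to revenue and welfare (Theorem~\ref{thm:welfare}). The choice $k=2$ gives $(2,2)$, where~\cite{AKS15} obtains $(e,2)$.

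The proof in~\cite{AKS15} runs an ascending-price procedure twice, with parameters $e$ and $\sqrt e$. A perturbation argument shows that the optimal prices dominate those of the first run. The buyers are then split into two classes, production costs are divided between the classes by several lemmas on min-cost flows, and four revenue bounds are balanced. A separate binary search makes the procedure efficient. Two observations replace all of these steps.
\begin{enumerate}
\item The stopping rule of the procedure is the optimality condition of a welfare maximization problem with modified costs. A solution obeying the rule can therefore be computed directly.
\item Once each cost function is replaced by its tangent at this solution, the buyer types can be treated one at a time. Log-concavity then shows that no competitor earns more than we would by selling our own quantities at the peak value $L$. Our prices earn at least a $1/k$ fraction of that amount.
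\end{enumerate}
The proof of the main result is complete at Theorem~\ref{thm:revenue}, and its only outside tool is the Karush--Kuhn--Tucker (KKT) theorem. Section~\ref{sec:ascending} is needed only to transfer the guarantee to the particular algorithm of~\cite{AKS15}. There we take differentiable costs without supply limits, the setting in which that algorithm is written, and show that it is a $\sqrt e\approx1.649$ approximation.

\subsection{Related Work}
The algorithmic study of envy-free pricing goes back to Guruswami et al.~\cite{GHK05}, who gave a logarithmic approximation for finitely many unit-demand buyers. The closest work to ours is~\cite{AKS15}, and we borrow several ideas from it. The pricing rule~\eqref{eq:rule} is its stopping criterion at equality. It also uses marginal-cost pricing, a form of the tangent bound~\eqref{eq:tangent}, and the device of subtracting a marginal cost from a log-concave demand function. Our welfare argument follows the outline of its Theorem~3.7, with a sharper last step. We prove everything that we use. A later paper by the same authors~\cite{AKS16} treats more general buyers by comparing revenue with the optimal welfare. For unit-demand buyers with log-concave demand and doubly convex costs, its threshold prices give a $(2e,2)$-bicriteria approximation. We know of no other proof of the $1.877$ bound, and of no earlier improvement.

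For one good with constant marginal cost, the rule with $k=2$ sets the price halfway between the cost and the peak value. Cohen, Perakis and Pindyck~\cite{CPP21} study this price for a seller who does not know the demand curve. Bergemann, Castro and Weintraub~\cite{BCW} show that it earns half the profit of third-degree price discrimination, when the segments have a common bounded support and profits that are concave in the price. We use the same benchmark, with many goods and convex costs.

\section{Model and Preliminaries}\label{sec:model}
There is a finite set $S$ of items and a finite set $B$ of buyer types. Type $i$ has a nonempty demand set $S_i\subseteq S$ and a population $T_i>0$.

\medskip\noindent\textbf{Demand and Costs:} We assume the following throughout.
\begin{enumerate}
\item Each $\lambda_i$ is continuous and non-increasing on $[0,T_i]$, it is positive and log-concave on $[0,T_i)$, and $\lambda_i(0)=L$. We allow $T_i=\infty$ if $\lambda_i(z)\to0$ as $z\to\infty$.
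\item Item $t$ has a supply $Y_t\in(0,\infty]$. On $[0,Y_t]$ its cost $C_t$ is non-negative, convex and continuously differentiable, with $C_t(0)=0$. Its derivative $c_t$ is thus non-negative.
\end{enumerate}
The normalization $C_t(0)=0$ is implicit in~\cite{AKS15}, where it is used in the form $C_t(y)\le y\,c_t(y)$.

\medskip\noindent\textbf{Allocations and Envy-Freeness:} An \emph{allocation} $(\vec x,\vec y)$ gives type $i$ an amount $y_t(i)\ge0$ of each $t\in S_i$, subject to $x_i:=\sum_t y_t(i)\le T_i$ and $y_t:=\sum_i y_t(i)\le Y_t$. Its cost is $C(\vec y)=\sum_tC_t(y_t)$. Given prices $\vec p$, let $\bar p_i=\min_{t\in S_i}p_t$. The solution $(\vec p,\vec x,\vec y)$ is \emph{envy-free} if $y_t(i)>0$ implies $p_t=\bar p_i$, and every demand is a \emph{best response}:
\begin{equation}\label{eq:br}
x_i>0\ \Rightarrow\ \lambda_i(x_i)\ge\bar p_i,
\qquad\qquad
x_i<T_i\ \Rightarrow\ \lambda_i(x_i)\le\bar p_i .
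\end{equation}
This is the usual condition $\lambda_i(x_i)=\bar p_i$, with the cases where nobody or everybody buys made explicit.

\medskip\noindent\textbf{Optimal Solutions:} The revenue and the welfare of a solution are
\[
\pi=\sum_t p_ty_t-C(\vec y),\qquad\qquad
SW=\sum_i\int_0^{x_i}\lambda_i(z)\,dz-C(\vec y).
\]
Let $\pi^{opt}$ be the supremum of $\pi$ over envy-free solutions, and $SW^*$ the supremum of $SW$ over allocations. A seller who can charge each type its own price earns
\[
\pi^{disc}=\sup_{(\vec x,\vec y)}\Big(\sum_i x_i\lambda_i(x_i)-C(\vec y)\Big).
\]
In an envy-free solution type $i$ pays $\bar p_ix_i\le x_i\lambda_i(x_i)$. Hence $\pi^{opt}\le\pi^{disc}$.

\medskip\noindent\textbf{Marginal Costs:} We call $m_t\ge0$ a \emph{marginal cost} of item $t$ at $y_t$ if
\begin{equation}\label{eq:marginal}
C_t(z)\ge C_t(y_t)+m_t(z-y_t)\qquad\text{for all } z\in[0,Y_t].
\end{equation}
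By convexity $c_t(y_t)$ is a marginal cost. If $y_t=Y_t$, then so is every larger number.

\section{Pricing in Markets with a Uniform Peak}\label{sec:main}
Fix $k>1$. We want each price to lie a $1/k$ fraction of the way from the marginal cost to the peak.

\begin{definition}
An envy-free solution $(\vec p,\vec x,\vec y)$ is \emph{$k$-balanced} if every item $t$ has a marginal cost $m_t$ at $y_t$ such that
\begin{equation}\label{eq:rule}
p_t=\frac Lk+\Big(1-\frac1k\Big)m_t .
\end{equation}
\end{definition}

\begin{algorithm}[htbp]
\caption{Balanced Prices with Parameter $k$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Find an allocation $(\vec x,\vec y)$ that maximizes
\[
\sum_i\int_0^{x_i}\Big(\lambda_i(z)-\frac Lk\Big)dz-\Big(1-\frac1k\Big)C(\vec y),
\]
together with KKT multipliers $\mu_t\ge0$ for the constraints $y_t\le Y_t$ (set $\mu_t=0$ if $Y_t=\infty$).
\STATE Return this allocation with the prices $p_t=\frac Lk+(1-\frac1k)c_t(y_t)+\mu_t$.
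\end{algorithmic}
\end{algorithm}

The first step maximizes welfare for the convex costs $\frac Lk y+(1-\frac1k)C_t(y)$. It is a program of the same kind as the one that~\cite{AKS15} solves to find its starting prices. As in that paper, we regard such convex programs as efficiently and exactly solvable.

\subsection*{Properties of Balanced Solutions}

\begin{proposition}\label{prop:exists}
For every $k>1$, Algorithm~\ref{alg:main} returns a $k$-balanced solution.
\end{proposition}
\begin{proof}
The maximum is attained: every term of the objective is continuous and bounded above, and if $T_i=\infty$ then the $i$-th integral tends to $-\infty$ as $x_i\to\infty$. The objective is concave and differentiable and the constraints are linear, so KKT multipliers exist. Let $u_i\ge0$ be the multiplier of $x_i\le T_i$. Each multiplier vanishes unless its constraint is tight, and the condition for the variable $y_t(i)$ reads
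\[
\lambda_i(x_i)-u_i\le p_t\quad\text{for all }t\in S_i,\qquad\text{with equality if }y_t(i)>0 .
\]
So if $x_i>0$, type $i$ receives only its cheapest items and $\bar p_i=\lambda_i(x_i)-u_i\le\lambda_i(x_i)$. If $x_i<T_i$, then $u_i=0$ and $\lambda_i(x_i)\le\bar p_i$. The solution is therefore envy-free. Finally, \eqref{eq:rule} holds with $m_t=c_t(y_t)+\frac{k}{k-1}\mu_t$, which is a marginal cost because $\mu_t>0$ only if $y_t=Y_t$.
\end{proof}

Now fix any $k$-balanced solution $(\vec p,\vec x,\vec y)$, with revenue $\pi$ and welfare $SW$. For each type put
\[
r_i=\min_{t\in S_i}m_t,\qquad\qquad f_i(z)=\lambda_i(z)-r_i .
\]
By~\eqref{eq:rule}, prices and marginal costs order the items in the same way. Thus $\bar p_i-r_i=f_i(0)/k$, and type $i$ receives only items with $m_t=r_i$. In any other allocation $(\vec x',\vec y')$ it receives items with $m_t\ge r_i$. Summing~\eqref{eq:marginal} over the items, we get
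\begin{equation}\label{eq:tangent}
C(\vec y')-C(\vec y)\ \ge\ \sum_t m_t(y'_t-y_t)\ \ge\ \sum_i r_i(x'_i-x_i).
\end{equation}
The key lemma says that the margin $f_i$ decays exponentially beyond the quantity that we sell.

\begin{lemma}\label{lem:decay}
If $x_i=0$, then $f_i\le0$ everywhere. If $x_i>0$, then $f_i\ge0$ on $[0,x_i]$, and
\[
f_i(sx_i)\le k^{-s}f_i(0)\qquad\text{whenever } s>1\text{ and }sx_i\le T_i .
\]
\end{lemma}
\begin{proof}
If $x_i=0$, then~\eqref{eq:br} gives $f_i(0)\le f_i(0)/k$, so $f_i\le f_i(0)\le0$. If $x_i>0$, it gives $f_i(0)\ge f_i(x_i)\ge f_i(0)/k$, so $f_i(0)$ and $f_i(x_i)$ are non-negative. In this case $\rho=r_i/L$ lies in $[0,1]$. If $s>1$ and $sx_i\le T_i$, then $0<x_i<T_i$, so $\lambda_i(x_i)=\bar p_i$ and
\begin{equation}\label{eq:chain}
\frac{\lambda_i(sx_i)}{L}\ \le\ \Big(\frac{\lambda_i(x_i)}{L}\Big)^{s}
\ =\ \Big(\rho+\frac{1-\rho}{k}\Big)^{s}\ \le\ \rho+(1-\rho)k^{-s}.
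\end{equation}
The first inequality is log-concavity at the points $0<x_i<sx_i$. The second is convexity of $v\mapsto v^s$ at the points $1$ and $1/k$. Now multiply by $L$ and subtract $r_i$.
\end{proof}

\begin{theorem}\label{thm:revenue}
In a market with log-concave inverse demands, a uniform peak and convex costs as in Section~\ref{sec:model}, every $k$-balanced solution with $k\ge e^{1/e}$ satisfies
\[
\pi^{opt}\le\pi^{disc}\le k\pi .
\]
In particular, Algorithm~\ref{alg:main} with $k=e^{1/e}$ returns an envy-free solution that approximates the optimal revenue within a factor $e^{1/e}<4\sqrt e-2-e$.
\end{theorem}
\begin{proof}
We first claim that $zf_i(z)\le x_if_i(0)$ for every type $i$ and all $z\in[0,T_i]$. If $x_i=0$ or $z\le x_i$, this follows from the signs in Lemma~\ref{lem:decay} and from $f_i(z)\le f_i(0)$. Otherwise $z=sx_i$ with $s>1$, and the lemma gives $zf_i(z)\le sk^{-s}x_if_i(0)$. Since $\ln s\le s/e\le s\ln k$, we have $sk^{-s}\le1$, which proves the claim.

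For any allocation $(\vec x',\vec y')$, inequality~\eqref{eq:tangent} and the claim give
\[
\sum_i x'_i\lambda_i(x'_i)-C(\vec y')
\ \le\ \sum_i\big(x'_if_i(x'_i)+r_ix_i\big)-C(\vec y)
\ \le\ L\sum_i x_i-C(\vec y).
\]
On the other hand, \eqref{eq:marginal} at $z=0$ says that $m_ty_t\ge C_t(y_t)$. So by~\eqref{eq:rule},
\[
k\pi\ =\ \sum_t\big(Ly_t+(k-1)m_ty_t-kC_t(y_t)\big)\ \ge\ L\sum_t y_t-C(\vec y).
\]
The two right-hand sides are equal, and so $\pi^{disc}\le k\pi$.
\end{proof}

No envy-free pricing can guarantee a better factor against $\pi^{disc}$. Take one item with zero cost and two types, with $\lambda_1(z)=1$ on $[0,1-1/e]$ and $\lambda_2(z)=e^{-z}$ on $[0,1]$. Charging them $1$ and $1/e$ earns revenue $1$. A single price $p\in(0,1]$ earns at most $p\,(1-1/e-\ln p)$, whose maximum is $e^{-1/e}$.

\subsection{Revenue and Social Welfare Together}
Integrating Lemma~\ref{lem:decay} bounds the welfare that our prices give up.

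\begin{theorem}\label{thm:welfare}
In a market as in Section~\ref{sec:model}, every $k$-balanced solution with $k>1$ satisfies $SW\ge(1-\frac1k)SW^*$. Hence for $k\ge e^{1/e}$, Algorithm~\ref{alg:main} is a $(k,\frac k{k-1})$-bicriteria approximation to revenue and welfare.
\end{theorem}
\begin{proof}
Let $A=\sum_ix_if_i(0)$. By~\eqref{eq:tangent}, the welfare of any allocation $(\vec x',\vec y')$ exceeds $SW$ by at most $\sum_i\int_{x_i}^{x'_i}f_i(z)\,dz$. By Lemma~\ref{lem:decay}, the $i$-th term is non-positive unless $0<x_i<x'_i$, and in every case it is at most $x_if_i(0)\int_1^\infty k^{-s}ds$. Therefore
\[
SW^*-SW\le\frac{A}{k\ln k}.
\]
Now let $x_i>0$ and $0<s<1$. Every step of~\eqref{eq:chain} then holds with $\ge$, by log-concavity, by~\eqref{eq:br}, and by concavity of $v\mapsto v^s$. Thus $f_i(sx_i)\ge k^{-s}f_i(0)$. Also $C(\vec y)\le\sum_ir_ix_i$, by~\eqref{eq:tangent} for the empty allocation. It follows that
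\[
SW\ \ge\ \sum_i\int_0^{x_i}f_i(z)\,dz\ \ge\ A\int_0^1k^{-s}ds\ =\ \frac{(k-1)A}{k\ln k}\ \ge\ (k-1)(SW^*-SW).
\qedhere
\]
\end{proof}

\section{Consequences for the Ascending-Price Procedure}\label{sec:ascending}
Theorem~3.6 of~\cite{AKS15} is stated for a particular algorithm, which returns the better of two runs of an ascending-price procedure. To cover that statement too, we check that the procedure ends at a balanced solution. This is essentially Proposition~3.3 and Theorem~3.4 of~\cite{AKS15}, and we give a direct proof. The procedure is written in terms of the derivatives $c_t$, so in this section $Y_t=\infty$ and the marginal cost of $t$ means $c_t(y_t)$.

\medskip\noindent\textbf{The Procedure:} It starts from a welfare-maximizing allocation $(\vec x^*,\vec y^*)$ and the prices $p^*_t=c_t(y^*_t)$. This solution is envy-free, by the KKT argument of Proposition~\ref{prop:exists} with $0$ in place of $1/k$. A common price $q$ then rises continuously. Item $t$ becomes \emph{active} when $q=p^*_t$, and type $i$ when $q=\bar p^*_i$, each with its initial allocation. The active types best-respond to $q$ and are served from the active items by a \emph{min-cost flow}, that is, a cheapest allocation meeting their demands. As soon as some active items satisfy
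\begin{equation}\label{eq:stop}
q\ \ge\ \frac Lk+\Big(1-\frac1k\Big)c_t(y_t),
\end{equation}
they \emph{finish}, along with the types using them. They leave the active set, and their prices and allocations are frozen.

\medskip\noindent\textbf{Min-Cost Flows:} By the KKT conditions, a flow has minimum cost exactly when each type uses only items of least marginal cost among those available to it. All min-cost flows for given demands have the same marginal costs, because each $C_t$ must be affine along the segment between two of them. The KKT condition is preserved under limits, so by compactness these marginal costs are continuous in the demands. The demands in turn are unique, continuous and non-increasing in $q$ for $q<L$, since a log-concave $\lambda_i$ decreases strictly once it is below its peak.

\begin{proposition}\label{prop:ascending}
In a market as in Section~\ref{sec:model} without supply limits, the output of the procedure with parameter $k>1$ is $k$-balanced, up to changing the prices of unsold items.
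\end{proposition}
\begin{proof}
We first consider prices $q<L$, at which every active type has positive demand.

\emph{Envy-freeness.} Type $i$ becomes active no later than any item of $S_i$. If an item of $S_i$ satisfies~\eqref{eq:stop} while $i$ is active, then so do all items that $i$ uses, as their marginal costs are no larger. Hence $i$ finishes together with all the items it uses, at the moment when the first item of $S_i$ finishes. It pays the lowest final price in $S_i$ and best-responds to that price.

\emph{Marginal costs stay low.} Let $a\le q$ be the largest initial price of an item that has become active so far. Let $M$ be the set of active items with $c_t(y_t)>a$, so that $y_t>y^*_t$ for all $t\in M$. If type $i$ uses an item of $M$, then all active items of $S_i$ lie in $M$. These include every item that $i$ used in $\vec y^*$, since those became active with $i$ and have not finished. As $x_i\le x^*_i$, summing over such types gives $\sum_{t\in M}y_t\le\sum_{t\in M}y^*_t$. So $M$ is empty. By~\eqref{eq:stop}, every item with $p^*_t<L$ therefore finishes at a price below $L$.

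\emph{Items finish at equality.} When items and types finish, the remaining flow still has minimum cost. When new ones become active at price $q$, the old flow together with their initial allocation has minimum cost. Indeed, the new items have marginal cost $q$, the old items have marginal cost at most $q$, and the new types want no old item. So neither event changes a marginal cost, and $c_t(y_t)$ is continuous in $q$ while $t$ is active. An item with $p^*_t<L$ fails~\eqref{eq:stop} when it becomes active. It therefore finishes with equality, which is~\eqref{eq:rule}.

Finally, an item with $p^*_t\ge L$ satisfies~\eqref{eq:stop} as soon as it becomes active, and keeps its initial price and allocation. The types with $\bar p^*_i\ge L$ want only such items, so they remain envy-free. If $p^*_t=L$, then~\eqref{eq:rule} holds. If $p^*_t>L$, then $t$ is unsold, and we may reset its price to the value in~\eqref{eq:rule}, which also exceeds $L$.
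\end{proof}

\begin{corollary}
In a market as in Section~\ref{sec:model} without supply limits, the procedure with parameter $k\ge e^{1/e}$ returns an envy-free solution with revenue at least $\pi^{opt}/k$ and welfare at least $(1-\frac1k)SW^*$. In particular, the better of the runs with $k=e$ and $k=\sqrt e$ approximates the optimal revenue within a factor $\sqrt e<4\sqrt e-2-e$.
\end{corollary}
\begin{proof}
The proof of Proposition~\ref{prop:ascending} shows that the output is envy-free, and the prices of unsold items affect neither revenue nor welfare. Apply Theorems~\ref{thm:revenue} and~\ref{thm:welfare}, and note that $\sqrt e\ge e^{1/e}$.
\end{proof}

\section{Conclusion}
For large unit-demand markets with convex costs, log-concave inverse demands and a uniform peak, one convex program gives envy-free prices within a factor $e^{1/e}$ of the optimal revenue. This factor is exactly the worst-case gain from charging each type its own price. A better approximation to $\pi^{opt}$ may be possible, but its analysis would need a tighter benchmark than $\pi^{disc}$. We have not revisited the separate results of~\cite{AKS15} on markets with unequal peaks.

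\end{document}
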